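\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\toP}{\xrightarrow{\;\PP\;}}

\title{Elasticity estimation for small-noise CEV diffusions:\\ a short proof via a pathwise identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ning and Shimizu on their two-step estimator of the elasticity of a small-noise CEV diffusion. The estimator, the rate conditions and the conclusions are unchanged: consistency, and convergence in probability of the rescaled error to an explicit Gaussian variable. The proof rests on the fact that every power of the deterministic limit path solves a linear equation. As a result, the least-squares step returns the elasticity it was given, plus a term of order $\eps$ that can be read off path by path. No auxiliary diffusion, change of measure, inverse moment, oracle estimator or plug-in sensitivity bound is needed. The only tools from stochastic calculus are It\^o's formula, It\^o's isometry and Doob's inequality.
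\end{abstract}

\section{Introduction}

\subsection{The small-noise CEV diffusion}
All processes below live on one stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\PP)$, which satisfies the usual conditions and carries a Brownian motion $W$.

\begin{definition}[Small-noise CEV model]
Fix $\mu<0$, $\nu>0$, $x_0>0$ and an elasticity $\vartheta_0\in(1/2,1)$. The constant elasticity of variance (CEV) process \cite{cox} with noise level $\eps\in(0,1]$ is the continuous nonnegative strong solution $X=X^{\eps}$, absorbed at $0$, of
\begin{equation}\label{eq:cev}
 dX_t=\mu X_t\,dt+\eps\nu X_t^{\vartheta_0}\,dW_t,\qquad X_0=x_0 .
\end{equation}
Its deterministic limit is $\cX_t:=x_0e^{\mu t}$.
\end{definition}

Ning and Shimizu \cite{NS26} estimate $\vartheta_0$ from discrete observations in two steps. The realized variation over a short window gives a preliminary estimate $\widetilde\vartheta$. The data are then raised to the power $2(1-\widetilde\vartheta)$, a linear drift is fitted by least squares, and the fitted slope is converted into the final estimate $\widehat\vartheta$. Their main result \cite[Theorem~3.1]{NS26} identifies the limit in probability of $\eps^{-1}(\widehat\vartheta-\vartheta_0)$.

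\subsection{Literature review}

\subsubsection{Elasticity Inference by Transformation}
The proof in \cite{NS26}, which is the only one we know of, uses the transform from CKLS to CIR diffusions developed in \cite{NS25a} and applied to estimation in \cite{NS25b}. A small constant is added to the drift in \eqref{eq:cev} to obtain a strictly positive auxiliary process. A power map and a Girsanov change of measure turn this process into a CIR diffusion, for which a least-squares limit theorem is proved with the true elasticity in the power map (the ``oracle''). Three comparisons then lead back to the original measure, to the observed path and to the estimated elasticity. Together with the analysis of $\widetilde\vartheta$, this takes fourteen supporting lemmas and theorems.

\subsubsection{Expansions and Least Squares for Small-Noise Diffusions}
The Gaussian first-order expansion of a diffusion around its deterministic limit is classical \cite{FW}. It underlies the estimators of Genon-Catalot \cite{GC} and of Guy, Lar\'edo and Vergu \cite{GLV}; the latter also center each increment by the linearized flow, as we do. Long, Shimizu and Sun \cite[Theorem~2.2]{LSS} obtain a limit in probability for the rescaled least-squares error when the noise is additive and $n\eps\to\infty$. It is also well known that integration by parts makes the estimator of a scalar linear drift continuous in the uniform norm; see Diehl, Friz and Mai \cite[Example~1]{DFM}. We use these ideas, but none of the theorems in these works.

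\subsection{Contributions and paper organization}
The theorem is due to Ning and Shimizu, and our contribution is its proof. For \emph{every} $\vartheta$, the path $\cX^{2(1-\vartheta)}$ solves $\dot z=2\mu(1-\vartheta)z$. On noiseless data the second step therefore returns its input, up to a Riemann-sum error. The exact identity \eqref{eq:identity} expresses the difference between output and input on the actual data, and a first-order expansion of $X$ then gives
\[
 \widehat\vartheta=\widetilde\vartheta+\eps\,\xi_{\vartheta_0}+o_\PP(\eps),
\]
where $\xi_{\vartheta_0}$ is the required Gaussian limit.

Centering at $\widetilde\vartheta$ rather than at $\vartheta_0$ removes more than the change of measure. One could avoid the latter by applying It\^o's formula to the stopped process $X^{2(1-\vartheta_0)}$ (compare \cite[Remark~3.3]{NS26}). That route would still need an oracle limit theorem and a separate plug-in estimate, because $X^{2(1-\widetilde\vartheta)}$ is not adapted. Our identity contains no stochastic integral, so the random exponent can be inserted directly.

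We keep three devices from \cite{NS26}. These are localization near $\cX$, summation by parts (used there to bound error terms in Theorems~B.6 and~B.10), and the inversion of the preliminary criterion in the proof of their Theorem~B.9. Our Lemma~\ref{lem:rv} is a version of their Lemma~B.8, with a proof that needs only second moments.

Section~\ref{sec:setup} recalls the assumptions and the estimator. Section~\ref{sec:main} states the theorem and deduces it from one result for each estimation step. Appendix~\ref{app} proves these two results from two lemmas.

\section{Assumptions and Estimator Construction}\label{sec:setup}

\subsection{Assumptions}
We keep the labels of \cite{NS26}. Their Assumption (A3) only fixes a constant in the auxiliary process. It affects neither the data nor the estimator, and we omit it.

\begin{description}
\item[(A1) Sampling.] For a fixed $T>0$, the process $X$ is observed at $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T/n$. Limits are taken as $\eps\to0$ and $n\to\infty$ jointly.

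\item[(A2) Parameters.] The constants $\mu,\nu,x_0$ are known, and $\vartheta_0$ is an interior point of a compact interval $\Theta\subset(1/2,1)$.

\item[(A4) Window.] A time $\tau\in[0,T)$ and a constant $c_0>0$ satisfy $|\log\cX_\tau|\ge c_0$. Put $j_n=\lfloor\tau/\Delta_n\rfloor$, $\tau_n=t_{j_n}$ and $h_n=m_n\Delta_n$. The positive integers $m_n$ satisfy $m_n\to\infty$, $h_n\to0$ and $\tau_n+h_n\le T$.

\item[(A5) Rates.] We have $m_n^{-1/2}=\sqrt{\Delta_n/h_n}=o(\eps)$ and $\Delta_n=o(\eps^3)$.
\end{description}

For a path $f$ on $[0,T]$, write
\[
 \|f\|:=\sup_{0\le t\le T}|f_t|,\qquad \delta_if:=f_{t_i}-f_{t_{i-1}},\qquad S_n(f):=\Delta_n\sum_{i=1}^nf_{t_{i-1}} .
\]

\subsection{Preliminary elasticity estimation}
Set
\[
 v_{\eps,n}:=\frac1{\eps^2\nu^2h_n}\sum_{i=j_n+1}^{j_n+m_n}(\delta_iX)^2,\qquad
 \Phi_n(\vartheta):=\frac1{h_n}\int_0^{h_n}e^{2\mu\vartheta u}\,du .
\]
On the event $\mathcal E_{\eps,n}:=\{v_{\eps,n}>0,\ X_{\tau_n}>0,\ |\log X_{\tau_n}|\ge c_0/2\}$, let
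\begin{equation}\label{eq:criterion}
 g_{\eps,n}(\vartheta):=\log v_{\eps,n}-\log\big(X_{\tau_n}^{2\vartheta}\,\Phi_n(\vartheta)\big),
\end{equation}
and let $\widetilde\vartheta_{\eps,n}$ be the smallest minimizer of $g_{\eps,n}^2$ over $\Theta$. Outside this event, $\widetilde\vartheta_{\eps,n}$ is a fixed point of $\Theta$ chosen in advance.

\subsection{State mapping and feasible estimator}
For a fixed $\zeta>0$, the state mapping and the least-squares functional of \cite{NS26} are
\[
 \mathcal T(x;\vartheta):=\frac{\zeta^2x^{2(1-\vartheta)}}{4(1-\vartheta)^2},\qquad
 \mathcal B_{\eps,n}(Z):=\frac{\tfrac12\eps^2\nu^2\zeta^2S_n(Z)-\sum_{i=1}^nZ_{t_{i-1}}\delta_iZ}{S_n(Z^2)} .
\]
We regard the second step as a random map $\Gamma_{\eps,n}:\Theta\to\mathbb R$. The two-step estimator is its value at the preliminary estimate:
\begin{equation}\label{eq:estimator}
 \Gamma_{\eps,n}(\vartheta):=1+\frac{\mathcal B_{\eps,n}\big(\mathcal T(X;\vartheta)\big)}{2\mu},\qquad
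 \widehat\vartheta_{\eps,n}:=\Gamma_{\eps,n}(\widetilde\vartheta_{\eps,n}).
\end{equation}
Since $X_0>0$, this is defined on every sample path.

\section{Main Asymptotic Result}\label{sec:main}

\begin{theorem}[Ning and Shimizu {\cite[Theorem~3.1]{NS26}}]\label{thm:main}
Under \textup{(A1), (A2), (A4)} and \textup{(A5)}, we have $\widehat\vartheta_{\eps,n}\toP\vartheta_0$ and
\begin{equation}\label{eq:limit}
 \eps^{-1}\big(\widehat\vartheta_{\eps,n}-\vartheta_0\big)\toP
 \xi_{\vartheta_0}:=-\frac{\nu(1-\vartheta_0)}{\mu}\,
 \frac{\int_0^T\cX_t^{3-3\vartheta_0}\,dW_t}{\int_0^T\cX_t^{4-4\vartheta_0}\,dt}.
\end{equation}
The variable $\xi_{\vartheta_0}$ has law $\mathcal N(0,V_{\vartheta_0})$, where
\begin{equation}\label{eq:variance}
 V_{\vartheta_0}=\frac{\nu^2(1-\vartheta_0)^2\int_0^T\cX_t^{6-6\vartheta_0}\,dt}{\mu^2\big(\int_0^T\cX_t^{4-4\vartheta_0}\,dt\big)^2}
 =\frac{8\nu^2(1-\vartheta_0)^3}{-3\mu x_0^{2(1-\vartheta_0)}}\,
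 \frac{1-e^{6\mu(1-\vartheta_0)T}}{\big[1-e^{4\mu(1-\vartheta_0)T}\big]^2}.
\end{equation}
\end{theorem}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:first} gives $\eps^{-1}(\widetilde\vartheta_{\eps,n}-\vartheta_0)\toP0$. In particular $\widetilde\vartheta_{\eps,n}$ is consistent, so Theorem~\ref{thm:second} gives $\eps^{-1}(\widehat\vartheta_{\eps,n}-\widetilde\vartheta_{\eps,n})\toP\xi_{\vartheta_0}$. Adding the two limits proves \eqref{eq:limit}, and hence consistency.

As a Wiener integral, $\xi_{\vartheta_0}$ is a centered normal variable, and It\^o's isometry gives the first expression in \eqref{eq:variance}. The second follows from $\int_0^T\cX_t^p\,dt=x_0^p(1-e^{p\mu T})/(-p\mu)$ with $p=6(1-\vartheta_0)$ and $p=4(1-\vartheta_0)$.
\end{proof}

\begin{remark}[Other preliminary estimators]
Suppose only (A1), (A2) and $\Delta_n=o(\eps)$. By Theorem~\ref{thm:second}, every consistent $\Theta$-valued estimator $\check\vartheta$ satisfies
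\[
 \Gamma_{\eps,n}(\check\vartheta)-\vartheta_0=(\check\vartheta-\vartheta_0)+\eps\,\xi_{\vartheta_0}+o_\PP(\eps).
\]
Thus the preliminary error passes through the second step with coefficient one. For such estimators the accuracy $\check\vartheta-\vartheta_0=o_\PP(\eps)$ is necessary, as well as sufficient, for the limit in probability \eqref{eq:limit}. Taking $\check\vartheta=\vartheta_0$ recovers the CEV-based oracle limit of \cite{NS26}.
\end{remark}

\begin{remark}[The zero boundary]
A path absorbed by time $T$ must first fall to half of its deterministic limit. By Lemma~\ref{lem:expansion}, the probability of this tends to $0$. The boundary therefore has no effect on a limit in probability.
\end{remark}

\appendix
\section{Supporting Results for the Two-Step Estimator}\label{app}
Assumptions (A1) and (A2) are in force throughout. The letter $C$ and the constants implied by $O(\cdot)$ are deterministic and depend only on $\mu,\nu,x_0,\vartheta_0,T$. We use It\^o's formula, and Doob's inequality and It\^o's isometry in the form
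\begin{equation}\label{eq:doob}
 \EE\Big\|\int_0^{\cdot}\phi_s\,dW_s\Big\|^2\le4\,\EE\Big(\int_0^T\phi_s\,dW_s\Big)^2=4\,\EE\int_0^T\phi_s^2\,ds,
\end{equation}
valid for progressively measurable $\phi$ when the right-hand side is finite \cite[Chapters~II and~IV]{RY}.

\subsection{First-order expansion and realized variation}
Let $\sigma:=\inf\{t\ge0:|X_t/\cX_t-1|\ge1/2\}$ and $\Omega_\eps:=\{\sigma>T\}$. For $t\le T$, define
\[
 H_t:=\nu\cX_t^{-1}X_t^{\vartheta_0}\mathbf 1_{\{t\le\sigma\}},\qquad
 N_t:=\int_0^tH_s\,dW_s,\qquad
 G_t:=\nu\int_0^t\cX_s^{\vartheta_0-1}\,dW_s .
\]
Then $0\le H\le C$, and $G$ does not depend on $\eps$. The product rule gives $d(X_t/\cX_t)=\eps\nu\cX_t^{-1}X_t^{\vartheta_0}dW_t$, so
\[
 M_t:=X_{t\wedge\sigma}/\cX_{t\wedge\sigma}=1+\eps N_t\in[\tfrac12,\tfrac32].
\]
On $\Omega_\eps$ we have $X=\cX M$ on $[0,T]$, and this path stays in $K:=[\cX_T/2,\,3x_0/2]\subset(0,\infty)$.

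\begin{lemma}[First-order expansion]\label{lem:expansion}
We have $\PP(\Omega_\eps)\to1$, $\|X-\cX\|\toP0$ and $\|N-G\|\toP0$.
\end{lemma}

\begin{proof}
By \eqref{eq:doob}, $\EE\|N\|^2\le C$, so $\eps\|N\|\toP0$. Outside $\Omega_\eps$ we have $\eps\|N\|=1/2$, and on $\Omega_\eps$ we have $\|X-\cX\|\le x_0\eps\|N\|$. This proves the first two claims. They imply that $H_t\toP\nu\cX_t^{\vartheta_0-1}$ for each $t\le T$. By \eqref{eq:doob} and bounded convergence,
\[
 \EE\|N-G\|^2\le4\int_0^T\EE\big(H_t-\nu\cX_t^{\vartheta_0-1}\big)^2dt\to0.\qedhere
\]
\end{proof}

From now on, $O_\PP$ and $o_\PP$ statements need only be checked on $\Omega_\eps$. Expectations are always taken over the whole space, and involve only the stopped processes.

\begin{lemma}[Realized variation]\label{lem:rv}
Let $0\le j<j+m\le n$ be deterministic integers, which may depend on $(\eps,n)$, and let $h=m\Delta_n$. Then
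\[
 \frac1h\sum_{i=j+1}^{j+m}(\delta_iX)^2
 =\frac{\eps^2\nu^2}{h}\int_{t_j}^{t_j+h}X_s^{2\vartheta_0}\,ds+O_\PP\Big(\Delta_n+\frac{\eps^2}{\sqrt m}\Big).
\]
\end{lemma}

\begin{proof}
For $s\in[t_{i-1},t_i]$, put $D^i_s:=\cX_{t_i}M_s-\cX_{t_{i-1}}M_{t_{i-1}}$. This martingale starts from $M_{t_{i-1}}\delta_i\cX=O(\Delta_n)$ and satisfies $dD^i_s=\eps\cX_{t_i}H_s\,dW_s$. Hence $\EE(D^i_s)^2\le C\Delta_n(\Delta_n+\eps^2)$. By It\^o's formula,
\begin{equation}\label{eq:square}
 (D^i_{t_i})^2=O(\Delta_n^2)+\eps^2\int_{t_{i-1}}^{t_i}\cX_{t_i}^2H_s^2\,ds+\eta_i,\qquad
 \eta_i:=2\eps\cX_{t_i}\int_{t_{i-1}}^{t_i}D^i_sH_s\,dW_s .
\end{equation}
The $\eta_i$ are orthogonal in $L^2$, and $\EE\eta_i^2\le C\eps^2\Delta_n^2(\Delta_n+\eps^2)\le C\Delta_n^2(\Delta_n+\eps^2)^2$. Therefore
\[
 \frac1h\sum_{i=j+1}^{j+m}\eta_i=O_\PP\Big(\frac{\Delta_n+\eps^2}{\sqrt m}\Big).
\]
On $\Omega_\eps$ we have $D^i_{t_i}=\delta_iX$ and $\cX_{t_i}^2H_s^2=\nu^2e^{2\mu(t_i-s)}X_s^{2\vartheta_0}=\nu^2X_s^{2\vartheta_0}+O(\Delta_n)$. Summing \eqref{eq:square} over $i$ and dividing by $h$ proves the lemma.
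\end{proof}

\subsection{Pathwise expansion of the least-squares step}

\begin{theorem}[The second step returns its input plus noise]\label{thm:second}
Suppose that $\Delta_n=o(\eps)$. For any $\Theta$-valued random variables $\vartheta=\vartheta_{\eps,n}$ with $\vartheta\toP\vartheta_0$,
\[
 \eps^{-1}\big(\Gamma_{\eps,n}(\vartheta)-\vartheta\big)\toP\xi_{\vartheta_0}.
\]
\end{theorem}

\begin{proof}
Put $k:=4(1-\vartheta)\in(0,2)$ and $k_0:=4(1-\vartheta_0)$, so that $k\toP k_0$.

\smallskip\noindent
\textbf{Step 1 (An exact identity)}: The transformed path is $Z:=\mathcal T(X;\vartheta)=(4\zeta^2/k^2)X^{k/2}$. Summing $2Z_{t_{i-1}}\delta_iZ=\delta_i(Z^2)-(\delta_iZ)^2$ over $i$ gives
\[
 \mathcal B_{\eps,n}(Z)=\frac{R-(X_T^k-X_0^k)}{2S_n(X^k)},\qquad
 R:=\frac{\eps^2\nu^2k^2}{4}S_n(X^{k/2})+\sum_{i=1}^n\big(\delta_i(X^{k/2})\big)^2 .
\]
By \eqref{eq:estimator}, $\Gamma_{\eps,n}(\vartheta)-\vartheta=k/4+\mathcal B_{\eps,n}(Z)/(2\mu)$. Thus, on every sample path,
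\begin{equation}\label{eq:identity}
 \Gamma_{\eps,n}(\vartheta)-\vartheta=\frac{R-L(X^k)}{4\mu S_n(X^k)},\qquad
 L(f):=f_T-f_0-k\mu S_n(f).
\end{equation}

\smallskip\noindent
\textbf{Step 2 (Negligible terms)}: The functions $x\mapsto x^{k/2}$ on $K$ and $t\mapsto\cX_t^k$ on $[0,T]$ are bounded and Lipschitz, uniformly in $k\in(0,2)$. On $\Omega_\eps$, Lemma~\ref{lem:rv} with $j=0$ and $m=n$ therefore gives
\[
 0\le R\le C\eps^2+C\sum_{i=1}^n(\delta_iX)^2=O_\PP(\eps^2+\Delta_n).
\]
Since $d\cX_t^k=k\mu\cX_t^k\,dt$ for every value of $k$, we also have
\[
 L(\cX^k)=k\mu\Big(\int_0^T\cX_t^k\,dt-S_n(\cX^k)\Big)=O(\Delta_n).
\]
Both terms are $o_\PP(\eps)$. As $L$ is linear, \eqref{eq:identity} becomes
\begin{equation}\label{eq:reduced}
 \frac{\Gamma_{\eps,n}(\vartheta)-\vartheta}{\eps}=\frac{-L(U)+o_\PP(1)}{4\mu S_n(X^k)},\qquad
 U:=\frac{X^k-\cX^k}{\eps}.
\end{equation}

\smallskip\noindent
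\textbf{Step 3 (The limit)}: On $\Omega_\eps$ we have $X^k=\cX^k(1+\eps N)^k$ with $\eps\|N\|\le1/2$, so Taylor's formula gives $\|U-k\cX^kN\|\le C\eps\|N\|^2$. By Lemma~\ref{lem:expansion} and $k\toP k_0$,
\[
 \|U-k_0\cX^{k_0}G\|\toP0,\qquad \|X^k-\cX^{k_0}\|\toP0 .
\]
Now $|S_n(f)|\le T\|f\|$ for every path $f$, and $S_n(f)\to\int_0^Tf_t\,dt$ for every continuous path. Hence $S_n(X^k)\toP\int_0^T\cX_t^{k_0}dt>0$, and
\[
 L(U)\toP k_0\Big(\cX_T^{k_0}G_T-k_0\mu\int_0^T\cX_t^{k_0}G_t\,dt\Big)
 =k_0\int_0^T\cX_t^{k_0}\,dG_t
 =k_0\nu\int_0^T\cX_t^{3-3\vartheta_0}\,dW_t .
\]
The first equality is the product rule for $\cX^{k_0}G$. Inserting these two limits in \eqref{eq:reduced} gives $\xi_{\vartheta_0}$.
\end{proof}

\subsection{Rate of the preliminary estimator}

\begin{theorem}[Accuracy of the first step]\label{thm:first}
Under \textup{(A4)} and \textup{(A5)}, $\widetilde\vartheta_{\eps,n}-\vartheta_0=o_\PP(\eps)$.
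\end{theorem}

\begin{proof}
We drop the subscripts from $v_{\eps,n}$, $g_{\eps,n}$, $\mathcal E_{\eps,n}$ and $\widetilde\vartheta_{\eps,n}$.

\smallskip\noindent
\textbf{Step 1 (The window statistic)}: Lemma~\ref{lem:rv} with $j=j_n$ and $m=m_n$ gives
\[
 v=\frac1{h_n}\int_0^{h_n}X_{\tau_n+u}^{2\vartheta_0}\,du+O_\PP\Big(\frac{\Delta_n}{\eps^2}+\frac1{\sqrt{m_n}}\Big).
\]
Assumption (A5) says precisely that both rates in the remainder are $o(\eps)$. On $\Omega_\eps$ and for $0\le u\le h_n$, the numbers $X_{\tau_n+u}=\cX_{\tau_n+u}M_{\tau_n+u}$ and $e^{\mu u}X_{\tau_n}=\cX_{\tau_n+u}M_{\tau_n}$ lie in $K$. They differ by at most
\[
 \eps x_0\Big(2\|N-G\|+\sup_{s,t\le T,\ |t-s|\le h_n}|G_t-G_s|\Big)=o_\PP(\eps),
\]
by Lemma~\ref{lem:expansion} and the uniform continuity of $G$. Since $x\mapsto x^{2\vartheta_0}$ is Lipschitz on $K$, we may replace the first number by the second in the integral. This yields
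\begin{equation}\label{eq:window}
 v=X_{\tau_n}^{2\vartheta_0}\,\Phi_n(\vartheta_0)+o_\PP(\eps).
\end{equation}

\smallskip\noindent
\textbf{Step 2 (Inversion)}: We have $X_{\tau_n}\toP\cX_\tau$ by Lemma~\ref{lem:expansion}, and $\Phi_n(\vartheta_0)\to1$. So $v$ and the main term in \eqref{eq:window} both tend to $\cX_\tau^{2\vartheta_0}>0$ in probability. Together with $|\log\cX_\tau|\ge c_0$, this shows that $\PP(\mathcal E)\to1$. Taking logarithms in \eqref{eq:window} gives $g(\vartheta_0)=o_\PP(\eps)$ on $\mathcal E$.

Differentiation under the integral sign gives $|\Phi_n'|\le2|\mu|h_n\Phi_n$. By \eqref{eq:criterion}, on $\mathcal E$ and for large $n$,
\[
 |g'|=\big|2\log X_{\tau_n}+\Phi_n'/\Phi_n\big|\ge c_0-2|\mu|h_n\ge c_0/2\quad\text{throughout }\Theta .
\]
Since $\widetilde\vartheta$ minimizes $|g|$ over the interval $\Theta$, which contains $\vartheta_0$, the mean value theorem gives, on $\mathcal E$,
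\[
 \frac{c_0}2\,|\widetilde\vartheta-\vartheta_0|\le|g(\widetilde\vartheta)-g(\vartheta_0)|\le2|g(\vartheta_0)|=o_\PP(\eps).\qedhere
\]
\end{proof}

\end{document}
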